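# THE CROSS-SHAPED SPECTRUM OF SYMMETRIC INDEFINITE ITERATIVE REFINEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M=A+F$ be a low precision factorization of a symmetric indefinite matrix $A$. Arioli and Scott inferred from experiments that the dominant eigenvalue of $M^{-1}F$ is usually close to real, and left this unexplained. We study the question when $F$ is a sum of bounded, conditionally unbiased entrywise errors, as under stochastic rounding. We prove a resolvent estimate that replaces the pencil $A+tF$ by $A-t^2\Sigma$, for an explicit matrix $\Sigma$. When $\Sigma$ is semidefinite, the eigenvalues of $A^{-1}F$ lie, with high probability, within an explicit distance $w$ of known points on the real and imaginary axes. Those with $|\mathrm{Re}\,\lambda|>w$ are exactly real. For independent errors of equal variance, such a result holds for every nonsingular symmetric $A$. If $w<1/2$, only a real eigenvalue can make refinement diverge. A non-real one can nevertheless dominate: for a three-dimensional Helmholtz matrix, we prove that Chebyshev acceleration with real foci can turn convergence into divergence.

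**Key words.** iterative refinement, Chebyshev method, stochastic rounding, indefinite pencils, matrix martingales.

**AMS subject classifications.** 65F10, 65F05, 65G50, 15A22, 60B20

**1. Introduction.** When a matrix is factorized in low precision, the number of solves needed to recover full accuracy is governed by the spectrum of the refinement matrix. Chebyshev acceleration can reduce this number, but it requires a region that contains the spectrum [12]. For a positive definite matrix and a symmetric factorization, the spectrum is real. For an indefinite matrix, symmetry by itself gives no such information.

Arioli and Scott [1] found that ellipses elongated along the real axis worked best on all their symmetric test problems. They suggested that the dominant eigenvalue is generally real or nearly so. They reported that they had no justification for this, and that small artificial exceptions exist [1, Section 6].

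Later convergence analyses use norms. This is true of the worst-case theory [4] and of the recent analysis of stochastic rounding by McLaughlin, Holton and Choi [13], who note that the spectral radius can be far below the norm. In random matrix theory, Wojtylak [20] and Pagacz and Wojtylak [14] locate the non-real eigenvalues of a Wigner matrix multiplied by a low rank modification of the identity. For a general indefinite factor and a dense Gaussian matrix, Feinberg and Riser [7] derive large-$n$ equations for the averaged eigenvalue density by diagrammatic methods.

In this paper we obtain non-asymptotic results on individual eigenvalues, for errors that may be sparse, unequal in size and dependent. The mechanism is that a symmetric factorization commits each off-diagonal error twice, in positions $(i,j)$ and $(j,i)$. The product of the two copies does not have mean zero. These products add up to a matrix $\Sigma$, and their effect can be much larger than that of the first order terms. Under a sign condition on $\Sigma$, the spectrum is then close to a cross. The real arm decides whether refinement converges, but either arm can decide the rate.

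The matrix $\Sigma$ is a form of the self-energy that appears in [7] and in homogenization with large random potentials [2, 3]. Our proof also draws on the scattering corrections of Soven [16] and on the idea of deforming a resolvent so that it becomes a martingale [19]. Elimination is treated as a matrix martingale in [11] and, for stochastically rounded Cholesky factorization, in [18].

Section 2 gives the rounding model and the main theorems, which are proved in Sections 3 and 4. Section 5 draws the consequences for acceleration, Section 6 applies them to a sparse problem, and Section 7 discusses their limits.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\sigma(\cdot)$ for the spectral radius. Throughout, $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular, $B=A^{-1}$ and $\kappa=\|A\|\|B\|$. With $M=A+F$, iterative refinement for $Ax=b$ is
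$$x^{(j+1)}=x^{(j)}+M^{-1}(b-Ax^{(j)}).$$
We regard this recurrence as exact; its own rounding errors are studied in [1]. Its iteration matrix $M^{-1}F$ has the eigenvalues
$$\mu=\frac{\lambda}{1+\lambda},\qquad \lambda \text{ an eigenvalue of } BF. \tag{1.1}$$
A number $\lambda\neq0$ is an eigenvalue of $BF$ exactly when $A+tF$ is singular at $t=-1/\lambda$.

**2. The rounding model and the cross.** Fix $N\ge1$ *slots*, each representing one possible rounding. Slot $\nu$ has a deterministic position $\{i,j\}$ and a deterministic bound $c_\nu>0$. Put $E_\nu=e_ie_j^T+e_je_i^T$ if $i\ne j$, and $E_\nu=e_ie_i^T$ if $i=j$. Several slots may share a position. We assume that, for some filtration $(\mathcal F_k)$,
$$F=\sum_{k=1}^N F_k,\qquad F_k=\xi_k\,c_{\pi(k)}E_{\pi(k)},\qquad |\xi_k|\le1,\qquad \mathbb E[\xi_k\mid\mathcal F_{k-1}]=0. \tag{2.1}$$
Here $\xi_k$ is real and $\mathcal F_k$-measurable, and $\pi$ is a random permutation such that $\pi(k)$ is $\mathcal F_{k-1}$-measurable. This is the mean independence model of [5], which extends that of [8]. It covers the following factorization, with any pivoting strategy.

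ALGORITHM 2.1. *Block $LDL^T$ factorization with stochastic rounding.*

*Round the lower triangle of $A$ stochastically and reflect it.*
**while** the reduced matrix is not empty **do**
  choose a nonsingular pivot block $D_1$ and permute the reduced matrix to $\begin{pmatrix}D_1&C^T\\ C&W\end{pmatrix}$;
  append $D_1$ to $D$ and $CD_1^{-1}$ to $L$;
  round the lower triangle of $W-CD_1^{-1}C^T$ stochastically and reflect it, giving the next reduced matrix.
**end while**

Multipliers and updates are formed in the working precision, which we regard as exact. By induction on the stages, $F=LDL^T-A$ is, in the original ordering, the sum of the rounding errors.

Given a priori bounds on the number of roundings in each position and on the numbers being rounded, we take $c_\nu$ to be the corresponding floating-point spacing. Unused slots are placed last, with $\xi_k=0$. A violation of the a priori bounds is known before the next random choice, and we may then set all remaining $\xi_k$ to zero. For Algorithm 2.1, the failure probabilities below therefore refer to the event that the bounds are respected and the conclusion is false.

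Let $S=(s_{ij})$, where $s_{ij}$ is the sum of $c_\nu^2$ over the slots in position $\{i,j\}$, and let $s_{\max}=\max s_{ij}$. Define vectors $h,p$ and numbers $r,\gamma$ by
$$h_j=\|Be_j\|^2,\quad p_j=\big((B^2)^{1/2}\big)_{jj},\quad r=\|Sh\|_\infty^{1/2},\quad \gamma=\min\{\|Sp\|_\infty,\ r\sqrt{s_{\max}}\}.$$
For $0<\delta<1$, put
$$\ell=\log\frac{210\,(n+N)^2\log(8\kappa)}{\delta}>7,\qquad \varepsilon=200\,r\,\ell^{3/2}. \tag{2.2}$$
These quantities are deterministic. The self-energy and its two associated scales are
$$\Sigma=\sum_{k=1}^NF_kBF_k,\qquad \Gamma=\|\Sigma\|+\gamma,\qquad \rho=(\Gamma\|B\|)^{1/2}. \tag{2.3}$$

THEOREM 2.1. *Assume (2.1). With probability at least $1-\delta$, the following holds simultaneously for all complex $t$ and all $\eta>0$ such that $|t|\le1/\varepsilon$ and $8\Gamma|t|^2\le\eta\le\|A\|$. The inverses*
$$R(t)=(A+tF+\mathrm i\eta I)^{-1},\qquad R_0(t)=(A-t^2\Sigma+\mathrm i\eta I)^{-1}$$
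*exist, and*
$$\|R(t)-R_0(t)\|\le\varepsilon|t|/\eta. \tag{2.4}$$

Neither $\|tBF\|$ nor $\sigma(tBF)$ is assumed to be small.

Suppose now that $\Sigma$ is positive or negative semidefinite. The eigenvalues $\psi_1,\dots,\psi_n$ of $B\Sigma$ are then real. We call $0$ and the $2n$ numbers $\pm\sqrt{\psi_j}$ the *centres*. Let $\alpha,\beta\ge0$ be the smallest numbers for which the centres lie on the cross
$$\mathcal C=[-\alpha,\alpha]\cup[-\mathrm i\beta,\mathrm i\beta].$$
Put $\chi_0=\Gamma\|\Sigma^{-1}\|$, with $\chi_0=\infty$ if $\Sigma$ is singular, and
$$w=\min\Big\{300\,\varepsilon\chi_0,\ \max\big\{300\,\varepsilon,\ (300\,\varepsilon\rho^4)^{1/5}\big\}\Big\}. \tag{2.5}$$

THEOREM 2.2. *Suppose that the conclusion of Theorem 2.1 holds and that $\Sigma$ is semidefinite. Let $\mathcal D$ be the union of the closed discs of radius $w$ about the centres. Then:*

(i) *every eigenvalue of $BF$ lies in $\mathcal D$;*

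(ii) *each component of $\mathcal D$ that does not contain $0$ contains as many eigenvalues as centres, counting multiplicities;*

(iii) *every eigenvalue with $|\mathrm{Re}\,\lambda|>w$ is real.*

REMARK 1. *The sign condition can be verified without knowing the errors. Suppose that the principal submatrix of $B$ on $\{i,j\}$ is positive semidefinite whenever $s_{ij}>0$. Then every term of $\Sigma$ is positive semidefinite. Section 6 shows that this holds for a Helmholtz matrix, whatever the fill-in.*

For errors of equal variance, no sign condition is needed.

THEOREM 2.3. *Let $A$ be any nonsingular symmetric matrix, with eigenvalues $a_j$. Let the entries $F_{ij}=F_{ji}$, $i\le j$, be independent, with mean zero, variance $v^2$ and modulus at most $c$. Take one slot for each entry, so that $r=c\|B\|_F$. With probability at least $1-2\delta$, conclusions* (i)–(iii) *of Theorem 2.2 hold with $w=1201\,\varepsilon$ and with the deterministic centres*
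$$0\quad\text{and}\quad\pm v\sqrt{\operatorname{tr}(A^{-1})/a_j},\qquad j=1,\dots,n.$$

In this case, the longer arm is the real one if the eigenvalue of $A$ nearest to zero has the sign of $\operatorname{tr}(A^{-1})$. It is the imaginary one if the signs are opposite.

REMARK 2. *The order $r$ in Theorem 2.1 cannot be improved. Take any $A$, independent entries $F_{ij}=\pm c$ for $i\le j$, $\eta=1/\|B\|$ and $G=R(0)$. Letting $t\to0$ in (2.4) gives $\eta\|GFG\|\le\varepsilon$. If $x$ is a unit eigenvector for the eigenvalue of $A$ nearest to zero, then*
$$\eta\|GFG\|\ge\|GFx\|/\sqrt2,\qquad \mathbb E\|GFx\|^2\ge c^2\|G\|_F^2/2\ge r^2/4.$$
*By the Kahane–Khintchine and Paley–Zygmund inequalities, $\eta\|GFG\|\ge r/4$ with probability at least a positive absolute constant.*

REMARK 3. *Without a sign condition there need not be a cross. Let*
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\sqrt m\,I_m\oplus(-\sqrt m\,I_m).$$
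*Place errors $\pm u$ between index $1$ and each index of the second block, and between index $2$ and each index of the third. Then $r=u$. Taking a Schur complement shows that the nonzero eigenvalues of $BF$ are the roots of $\lambda^4=-mu^4$, which lie on the diagonals.*

**3. Resolvent error analysis.** We prove Theorem 2.1 by constructing an exact martingale whose inverse is close to $A+tF+t^2\Sigma$, up to an imaginary shift. We need two preliminary lemmas.

LEMMA 3.1. *Let $Y_k=\sum_{l\le k}\xi_lZ_l$, where $Z_l$ is bounded and $\mathcal F_{l-1}$-measurable, and let $v\ge0$ be deterministic. Consider the event that, for some $k$, both $\|Y_k\|^2>2\ell v$ and $W_k\le v$.*

(a) *If the $Z_l$ lie in a Hilbert space and $W_k=\sum_{l\le k}\|Z_l\|^2$, its probability is at most $2e^{-\ell}$.*

(b) *If the $Z_l$ are complex $d_1\times d_2$ matrices and $W_k=\max\{\|\sum_{l\le k}Z_lZ_l^*\|,\|\sum_{l\le k}Z_l^*Z_l\|\}$, its probability is at most $(d_1+d_2)e^{-\ell}$.*

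*Proof.* We may assume $v>0$. Put $\theta=\sqrt{2\ell/v}$. For (a) we follow Pinelis [15]. Convexity in $\xi_k$, followed by convexity of $s\mapsto\cosh\sqrt s$, gives for $\mathcal F_{k-1}$-measurable $Y$ and $Z$
$$\mathbb E\big[\cosh\|Y+\xi_kZ\|\,\big|\,\mathcal F_{k-1}\big]\le\tfrac12\big(\cosh\|Y+Z\|+\cosh\|Y-Z\|\big)\le\cosh\|Y\|\cosh\|Z\|.$$
Hence $\cosh(\theta\|Y_k\|)e^{-\theta^2W_k/2}$ is a nonnegative supermartingale starting at $1$. It reaches $e^\ell/2$ on the event, so the maximal inequality gives (a).

For (b), let $X_l$ be the Hermitian dilation of $Z_l$. Hoeffding's lemma, applied in an eigenbasis of $X_l$, gives $\log\mathbb E[e^{\theta\xi_lX_l}\mid\mathcal F_{l-1}]\preceq\theta^2X_l^2/2$. Under this condition, the master bound of [17, Section 2] states that
$$\mathbb P\Big(\exists k:\ \lambda_{\max}\big(\textstyle\sum_{l\le k}\xi_lX_l\big)\ge x,\ \ \lambda_{\max}\big(\sum_{l\le k}X_l^2\big)\le v\Big)\le(d_1+d_2)e^{-\theta x+\theta^2v/2}.$$
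Take $x=\sqrt{2\ell v}$. ∎

The *arcs* of a slot in position $\{i,j\}$ are the ordered pairs $(i,j)$ and $(j,i)$, counted once if $i=j$. Thus $E_\nu=\sum e_ae_b^T$, summed over at most two arcs $(a,b)$.

LEMMA 3.2. *Let $f,f'$ be nonnegative vectors. If $|(X_k)_{ab}|\le\sqrt{f_af'_b}$ whenever $a$ and $b$ belong to the position of slot $\pi(k)$, then*
$$\Big\|\sum_kF_kX_kF_k\Big\|\le2\,\|Sf\|_\infty^{1/2}\|Sf'\|_\infty^{1/2}.$$

*Proof.* With inner sums taken over the arcs $(a,b)$ of $\pi(k)$,
$$|x^*F_kX_kF_kz|\le c_{\pi(k)}^2\Big(\sum|x_a|\sqrt{f_b}\Big)\Big(\sum|z_a|\sqrt{f'_b}\Big).$$
Moreover, $\sum_kc_{\pi(k)}^2(\sum|x_a|\sqrt{f_b})^2\le2\sum_{a,b}s_{ab}|x_a|^2f_b\le2\|Sf\|_\infty\|x\|^2$. Now apply the Cauchy–Schwarz inequality in $k$. ∎

The spectral decomposition of $A$ gives $|B_{ab}|^2\le p_ap_b$ and $p\le\|A\|h$. Therefore
$$\Gamma\le3\|Sp\|_\infty\le3\|A\|r^2. \tag{3.1}$$

Fix a deterministic shift $\eta_0\ge0$ and put
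$$T=16/\varepsilon=(12.5\,r\ell^{3/2})^{-1},\qquad G_0=(A+\mathrm i\eta_0I)^{-1},\qquad g=\|G_0\|.$$
The martingale is the sequence of complex symmetric matrix polynomials
$$G_k(t)=G_{k-1}(t)-t\,G_{k-1}(t)F_kG_{k-1}(t). \tag{3.2}$$

**3.1. Entrywise bounds.** Let $H^0_{ij}=|(G_0)_{ij}|^2$, and let $\mathbf 1$ be the vector of ones. Put $y=\gamma p$ if $\gamma=\|Sp\|_\infty$, and $y=s_{\max}h$ otherwise. Since $H^0\mathbf 1\le h$ and $H^0_{ij}\le p_ip_j$, in both cases
$$(SH^0)_{ij}\le y_j,\qquad\|Sy\|_\infty\le\gamma^2.$$

The map $H\mapsto2H^0+HSH/(8r^2)$ is monotone on nonnegative symmetric matrices. It preserves the inequalities
$$H\mathbf 1\le4H^0\mathbf 1,\qquad(SH)_{ij}\le4y_j. \tag{3.3}$$
Indeed, they imply $SH\mathbf 1\le4r^2\mathbf 1$, and hence $HSH\mathbf 1\le16r^2H^0\mathbf 1$ and $(SHSH)_{ij}\le16r^2y_j$. Iterating from zero, we obtain a deterministic fixed point $H$ that satisfies (3.3). With $V=HSH/(16r^2)$, we have
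$$H=2H^0+2V,\qquad V_{ij}\le h_iy_j/r^2. \tag{3.4}$$

To treat all $t$ at once, we give a polynomial $f=\sum f_mt^m$ the Hilbert norm defined by $\|f\|_T^2=\sum(m+1)^2T^{2m}|f_m|^2$. By Cauchy–Schwarz, $\sum T^m|f_m|\le\sqrt2\|f\|_T$. Young's convolution inequality, together with $m+m'+1\le(m+1)+(m'+1)$, then gives $\|f\tilde f\|_T\le3\|f\|_T\|\tilde f\|_T$. Thus
$$\sup_{|t|\le T}|f(t)|^2\le2\|f\|_T^2,\qquad\|tf\tilde f\|_T\le6T\|f\|_T\|\tilde f\|_T. \tag{3.5}$$

LEMMA 3.3. *Let $\mathcal E$ be the event that $\|(G_k-G_0)_{ij}\|_T^2\le V_{ij}$ for all $i,j,k$. Then $\mathbb P(\mathcal E)\ge1-2n^2e^{-\ell}$.*

*Proof.* Suppose that the first violation occurs at step $k$, in entry $(i,j)$. By (3.4), $\|(G_l)_{ab}\|_T^2\le H_{ab}$ for all $l<k$ and all $a,b$. Write the increments of entry $(i,j)$ as $\xi_lZ_l$. By (3.2) and (3.5),
$$\sum_{l\le k}\|Z_l\|_T^2\le72\,T^2\sum_{a,b}H_{ia}s_{ab}H_{bj}=1152\,T^2r^2V_{ij}=:v.$$
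Since $2\ell v\le15V_{ij}/\ell^2\le V_{ij}$, Lemma 3.1(a) applies. Sum over $(i,j)$. ∎

On $\mathcal E$, for $|t|\le T$ and all $k$, we obtain
$$|G_k(t)_{ij}|^2\le2H_{ij},\qquad\|G_k(t)e_j\|^2\le8h_j,\qquad|(G_k(t)-G_0)_{ij}|\le\frac{|t|}{T}\,\frac{\sqrt{2h_iy_j}}{r}. \tag{3.6}$$
The last bound uses the Schwarz lemma and $G_k(0)=G_0$.

**3.2. Normwise bounds.** The variance of (3.2) involves columns of $G_k$ taken at different times. We control it by a second martingale, in which each column is frozen when its slot is used.

LEMMA 3.4. *With probability at least $1-23(n+N)^2e^{-\ell}$, the event $\mathcal E$ holds and*
$$\|G_N(t)-G_0\|\le4g|t|/T\qquad\text{for all }|t|\le T/2. \tag{3.7}$$

*Proof.* First fix $t$ with $|t|\le T$, and write $G_k-G_{k-1}=\xi_kZ_k$.

Let $\Omega$ have one column $c_\nu\sqrt{h_b}\,e_a$ for each arc $(a,b)$ of each slot $\nu$. Then $\Omega\Omega^T=\operatorname{diag}(Sh)$, so $\|\Omega\|=r$. Let $P_k$ be the coordinate projection onto the arcs of the slots other than $\pi(1),\dots,\pi(k)$. It is $\mathcal F_{k-1}$-measurable. Define
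$$U_0=G_0\Omega,\qquad U_k=U_{k-1}+\xi_kZ_k\Omega P_k.$$
For $l\le k$, the columns of $U_{k-1}$ that belong to slot $\pi(l)$ are the vectors $u=c_{\pi(l)}\sqrt{h_b}\,G_{l-1}e_a$. We call them the columns of step $l$.

We have $Z_l=-tc_{\pi(l)}\sum(G_{l-1}e_a)(G_{l-1}e_b)^T$, summed over the arcs of $\pi(l)$, and $Z_l=Z_l^T$. On $\mathcal E$, (3.6) therefore gives, for every complex vector $x$,
$$\|Z_lx\|^2=\|x^TZ_l\|^2\le16\,T^2\sum_{u\text{ of step }l}|u^Tx|^2. \tag{3.8}$$
Summing over $l\le k$, we find
$$\sum_{l\le k}\|x^TZ_l\Omega P_l\|^2\le16\,T^2r^2\|U_{k-1}\|^2\|x\|^2.$$

For the other variance, order the arcs by the step at which they are used. The rows $u^T\Omega P_l$, with $u$ of step $l\le k$, are then rows of the strictly upper block triangular part of $U_{k-1}^T\Omega$. Taking this part multiplies the norm by at most $\lceil\log_2N\rceil\le\ell$ (see [10]). Indeed, repeated bisection writes it as a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Hence (3.8) gives
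$$\sum_{l\le k}\|Z_l\Omega P_lz\|^2\le16\,T^2r^2\ell^2\|U_{k-1}\|^2\|z\|^2.$$

Suppose that $\mathcal E$ holds and that $k$ is the first step with $\|U_k\|>2rg$. Then $\|U_k-U_0\|>rg$. Both variances are at most $v=64T^2r^4\ell^2g^2$, and $2\ell v\le r^2g^2$. By Lemma 3.1(b), this has probability at most $(n+2N)e^{-\ell}$.

If $\mathcal E$ holds and there is no such step, (3.8) bounds both variances of $G_N-G_0$ by $v=64T^2r^2g^2$, and $2\ell v\le g^2$. Another application of Lemma 3.1(b) yields
$$\mathbb P\big(\mathcal E\text{ and }\|G_N(t)-G_0\|>g\big)\le(3n+2N)e^{-\ell}.$$

Apply this at $7n$ equally spaced points of the circle $|t|=T/2$. On $\mathcal E$, throughout $|t|\le T$,
$$\|G_N(t)-G_0\|_F^2\le2\sum V_{ij}\le\sum H_{ij}\le4\|G_0\|_F^2\le4ng^2.$$
By Cauchy's estimate, $\|G_N'\|\le4\sqrt n\,g/T$ on the circle. Consequently $\|G_N-G_0\|\le2g$ on the whole circle, and the Schwarz lemma gives (3.7). The total failure probability is at most $(2n^2+7n(3n+2N))e^{-\ell}\le23(n+N)^2e^{-\ell}$. ∎

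**3.3. Analysis of $G_N^{-1}$.**

LEMMA 3.5. *On $\mathcal E$, for $\zeta=|t|/T\le1$, the matrix $G_N(t)$ is invertible and*
$$G_N(t)^{-1}=A+\mathrm i\eta_0I+tF+t^2\widetilde\Sigma(t),\qquad\|\widetilde\Sigma(t)-\Sigma\|\le4\zeta\gamma+2\eta_0r^2.$$

*Proof.* Let slot $\pi(k)$ have position $J=\{i,j\}$ and bound $c$. Since $c^2h_i\le r^2$ and $c^2h_j\le r^2$, (3.6) gives $\|tG_{k-1}F_k\|\le4Tr\le1/2$. By induction, $G_k=(I-tG_{k-1}F_k)G_{k-1}$ is invertible, and
$$G_k^{-1}=G_{k-1}^{-1}+tF_k+t^2F_kK_kF_k,\qquad K_k=(I-tG_{k-1}F_k)^{-1}G_{k-1}.$$
This proves the identity, with $\widetilde\Sigma=\sum F_kK_kF_k$.

Let $\hat G,\hat F,\hat K$ be the principal submatrices of $G_{k-1},F_k,K_k$ on $J$. As $F_k$ is supported on $J\times J$,
$$\hat K-\hat G=t\hat G\hat F(I-t\hat G\hat F)^{-1}\hat G.$$
For $a,b\in J$, (3.3) and (3.6) give
$$\|\hat Ge_a\|^2\le8h_a,\qquad c^2\|\hat Ge_b\|^2\le2s_{ij}(H_{ib}+H_{jb})\le16y_b.$$
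Thus $|(\hat K-\hat G)_{ab}|\le23|t|\sqrt{h_ay_b}$. Adding the last bound in (3.6) and using $46Tr\le1$, we get
$$|(K_k-G_0)_{ab}|\le(2\zeta/r)\sqrt{h_ay_b}.$$
Also $G_0-B=-\mathrm i\eta_0BG_0$, so $|(G_0-B)_{ab}|\le\eta_0\sqrt{h_ah_b}$. Apply Lemma 3.2 to each of these two differences. ∎

**3.4. Proof of Theorem 2.1.** We use the shift $\eta_0=0$, together with those shifts $\eta_0=(7/8)^m\|A\|$, $m=0,1,\dots$, that are at least $1/(8\|B\|)$. There are at most $9\log(8\kappa)$ shifts in all. By (2.2), the conclusion of Lemma 3.4 holds for all of them with probability at least $1-\delta$.

Let $t$ and $\eta$ be as in the theorem, so that $\zeta=|t|/T\le1/16$. If $\eta\le1/(8\|B\|)$, choose $\eta_0=0$. Otherwise choose the smallest shift $\eta_0\ge\eta$. In either case,
$$g\eta\le1,\qquad g\eta_0\le1,\qquad g|\eta-\eta_0|\le1/8.$$
Put $Q=t^2\Sigma-\mathrm i(\eta-\eta_0)I$ and $\widetilde Q=t^2\widetilde\Sigma-\mathrm i(\eta-\eta_0)I$. By Lemmas 3.4 and 3.5,
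$$g\|Q\|\le\tfrac14,\qquad g\|\widetilde Q-Q\|\le\tfrac12\zeta+2|t|^2r^2\le\zeta,\qquad\|G_N\|\le\tfrac54g,\qquad\|G_N\widetilde Q\|\le\tfrac25.$$
Hence $R=(G_N^{-1}-\widetilde Q)^{-1}$ and $R_0=(G_0^{-1}-Q)^{-1}$ exist, and
$$R-R_0=(I-G_N\widetilde Q)^{-1}\big[G_N-G_0+G_N(\widetilde Q-Q)G_0\big](I-QG_0)^{-1}.$$
The norm of the right-hand side is at most $\frac53\cdot\frac{21}4\cdot\frac43\,\zeta g\le16\zeta/\eta=\varepsilon|t|/\eta$. ∎

**4. How to locate the eigenvalues.** In this section we assume the conclusion of Theorem 2.1. For $|\lambda|\ge2\varepsilon$, put
$$t=-1/\lambda,\qquad\eta=32\,\Gamma|t|^2,\qquad\tau=\varepsilon|t|,\qquad A_t=A-t^2\Sigma.$$
By (3.1), $\eta\le\|A\|$. Thus (2.4) holds with this $\eta$ throughout the closed disc of radius $2|t|$ about the origin. The next two lemmas need no sign condition.

LEMMA 4.1. *Let $\mathcal U$ be the set of $\lambda$ such that $|\lambda|\ge2\varepsilon$, $A_t$ is invertible and*
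$$\tau\,(1+\eta\|A_t^{-1}\|)<1. \tag{4.1}$$
*Then $\mathcal U$ contains no eigenvalue of $BF$. Moreover, $\lambda\mapsto A+tF$ and $\lambda\mapsto A_t$ are homotopic as maps from $\mathcal U$ to the invertible matrices.*

*Proof.* We have
$$A+tF=R(t)^{-1}\big(I-\mathrm i\eta R(t)\big),\qquad A_t=R_0(t)^{-1}\big(I-\mathrm i\eta R_0(t)\big).$$
The two first factors can be deformed to $A+\mathrm i\eta I$ through $R(st)^{-1}$ and $R_0(st)^{-1}$, $0\le s\le1$. The two second factors differ by at most $\tau$ in norm, and $(I-\mathrm i\eta R_0(t))^{-1}=I+\mathrm i\eta A_t^{-1}$. By (4.1), the segment joining them consists of invertible matrices. All these deformations are continuous in $\lambda$. ∎

LEMMA 4.2. *If $BFx=\lambda x$, where $\|x\|=1$, $|\lambda|\ge2\varepsilon$ and $\lambda$ is not real, then*
$$|\mathrm{Re}\,\lambda|\;|x^*\Sigma x|\le35\,\varepsilon\Gamma.$$

*Proof.* Since $(A+tF)x=0$ and $x^*(A+\bar tF)=0$,
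$$\mathrm i\eta R(t)x=x,\qquad\mathrm i\eta\,x^*R(\bar t)=x^*. \tag{4.2}$$
In particular, $x^*(R(t)-R(\bar t))x=0$.

By (2.4) and Cauchy's estimate, the derivative of $R-R_0$ has norm at most $2\varepsilon/\eta$ on the segment from $\bar t$ to $t$. Also
$$R_0(t)-R_0(\bar t)=(t^2-\bar t^{\,2})R_0(\bar t)\Sigma R_0(t).$$
Dividing by $t-\bar t\ne0$, we obtain
$$|\mathrm{Re}\,t|\;|x^*R_0(\bar t)\Sigma R_0(t)x|\le\varepsilon/\eta.$$
By (2.4) and (4.2), $\mathrm i\eta R_0(t)x$ and $\mathrm i\eta x^*R_0(\bar t)$ are within $\tau$ of $x$ and $x^*$, respectively. Therefore
$$|\mathrm{Re}\,t|\,|x^*\Sigma x|\le\varepsilon\eta+3\tau\Gamma|t|=35\,\varepsilon\Gamma|t|^2.$$
Finally, $|\mathrm{Re}\,\lambda|=|\mathrm{Re}\,t|/|t|^2$. ∎

*Proof of Theorem 2.2.* Replacing $(A,F)$ by $(-A,-F)$ changes the sign of $\Sigma$. It preserves $BF$ and $B\Sigma$, and it preserves (2.4) by complex conjugation. We may therefore assume $\Sigma\succeq0$. The $\psi_j$ are the eigenvalues of the symmetric matrix $\Psi=\Sigma^{1/2}B\Sigma^{1/2}$. The function
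$$\chi(d)=\min\{\chi_0,\ \max(1,\rho/d)^4\}$$
is nonincreasing and at least $1$, and (2.5) says that $w=300\,\varepsilon\chi(w)$.

(i) Let $\lambda$ be at distance $d>w$ from the set of centres. Then $|\lambda|\ge d$. Also $|\lambda^2-\psi_j|\ge d|\lambda|$, because the larger of $|\lambda\pm\sqrt{\psi_j}|$ is at least $|\lambda|$. The Woodbury formula
$$(\lambda^2A-\Sigma)^{-1}=\lambda^{-2}\big[B+B\Sigma^{1/2}(\lambda^2I-\Psi)^{-1}\Sigma^{1/2}B\big]$$
gives
$$\Gamma\|(\lambda^2A-\Sigma)^{-1}\|\le(\rho/d)^2+(\rho/d)^4.$$
If $\Sigma$ is nonsingular, the same inverse equals $\Sigma^{-1/2}\Psi(\lambda^2I-\Psi)^{-1}\Sigma^{-1/2}$, which gives the alternative bound $\chi_0(1+|\lambda|/d)$. Since $\eta\|A_t^{-1}\|=32\Gamma\|(\lambda^2A-\Sigma)^{-1}\|$, the left-hand side of (4.1) is at most $65\,\varepsilon\chi(d)/d<1$. Thus the complement of $\mathcal D$ lies in $\mathcal U$.

(ii) Take a cycle in the complement of $\mathcal D$ that winds once around the given component and has winding number zero around the others. By Lemma 4.1, the functions
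$$\det(A-F/\lambda)\qquad\text{and}\qquad\det(A-\Sigma/\lambda^2)=\det A\,\prod_j(1-\psi_j/\lambda^2)$$
have the same change of argument along it. Both are analytic for $\lambda\ne0$, so they have equally many zeros in the component.

(iii) Suppose that $\lambda$ is a non-real eigenvalue with $a=|\mathrm{Re}\,\lambda|>w$, and let $x$ be a unit eigenvector. Lemma 4.2 gives $x^*\Sigma x\le35\varepsilon\Gamma/a$. It follows that
$$a\le35\,\varepsilon\chi_0,\qquad\|\Sigma x\|\le\Gamma\sqrt{35\varepsilon/a}.$$
The vector $z=\mathrm i\eta R_0(t)x$ satisfies
$$z=t^2B\Sigma z+\mathrm i\eta B(x-z),\qquad\|z-x\|\le\tau\le\varepsilon/a\le1/300.$$
Hence
$$\tfrac12\le\|z\|\le\rho^2|t|^2\big(\sqrt{35\varepsilon/a}+33\tau\big)\le8(\rho/a)^2\sqrt{\varepsilon/a},$$
that is, $a\le256\,\varepsilon(\rho/a)^4$. The two bounds on $a$ give $a\le256\,\varepsilon\chi(a)<w$, a contradiction. ∎

*Proof of Theorem 2.3.* Here $\gamma\le cr$, $\Sigma_{ii}=\sum_jF_{ij}^2B_{jj}$, and $\Sigma_{ij}=F_{ij}^2B_{ij}$ for $i\ne j$. Put $\phi=v^2\operatorname{tr}B$. By Hoeffding's inequality, $|\Sigma_{ii}-\phi|\le cr\sqrt\ell$ for all $i$, except with probability $2ne^{-2\ell}\le\delta$. The off-diagonal part of $\Sigma$ has Frobenius norm at most $cr$. Thus
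$$\|\Sigma-\phi I\|\le\Delta:=2cr\sqrt\ell,\qquad4\Delta\|B\|\le\varepsilon^2.$$

Suppose first that $|\phi|\ge2\Delta$. Then $\Sigma$ is definite and $\chi_0\le4$, so Theorem 2.2 holds with a radius of at most $1200\varepsilon$. Ostrowski's theorem [9, Theorem 4.5.9] states that a congruence by $X$ multiplies each ordered eigenvalue of a symmetric matrix by a number between the extreme eigenvalues of $XX^T$. After reordering, therefore, $\psi_j=\theta_j\phi/a_j$ with $|\theta_j-1|\le\Delta/|\phi|$. Corresponding centres differ by at most
$$(|\phi|\|B\|)^{1/2}\Delta/|\phi|\le(\Delta\|B\|)^{1/2}\le\varepsilon.$$
Each disc of Theorem 2.2 is thus contained in the corresponding disc of radius $1201\varepsilon$, and (i)–(iii) follow.

If $|\phi|<2\Delta$, then $\Gamma\le4\Delta$ and $\rho\le\varepsilon$. For $|\lambda|>1200\varepsilon$ we have $\|A_t^{-1}\|\le2\|B\|$ and $\eta\|A_t^{-1}\|\le64\rho^2|t|^2\le1$, so (4.1) holds. All eigenvalues and all centres therefore lie in the disc about $0$, and (i)–(iii) are immediate. ∎

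**5. How the cross governs refinement.** The largest values of $|\lambda/(1+\lambda)|$ on the real and imaginary arms of $\mathcal C$ are, for $\alpha<1$,
$$\sigma_R=\frac{\alpha}{1-\alpha},\qquad\sigma_I=\frac{\beta}{\sqrt{1+\beta^2}}.$$
Comparing them answers the question raised in [1], under the hypotheses of Theorem 2.2.

COROLLARY 5.1. *Assume conclusions* (i)–(iii) *of Theorem 2.2.*

(a) *If $w<1/2$ and $M$ is nonsingular, every eigenvalue of $M^{-1}F$ of modulus at least $1$ is real.*

(b) *If $\alpha+w<1/2$, then $M$ is nonsingular and iterative refinement converges, however large $\beta$ is.*

(c) *Let $d_*$ be the larger of the diameters of the components of $\mathcal D$ that contain $\alpha$ and $\mathrm i\beta$. Suppose that $\alpha+d_*<1$, and put $e_*=d_*/(1-\alpha-d_*)^2$. Then*
$$|\sigma(M^{-1}F)-\max(\sigma_R,\sigma_I)|\le e_*.$$
*Every dominant eigenvalue is real if $\sigma_R>\sigma_I+2e_*$. None is real if $\sigma_I>\sigma_R+2e_*$.*

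*Proof.* In (1.1), $|\mu|\ge1$ is equivalent to $\mathrm{Re}\,\lambda\le-1/2$. This gives (a) and (b).

For (c), note that $d_*\ge2w$. Real eigenvalues of $BF$ are within $d_*$ of the real arm. By (i) and (iii), non-real ones are within $d_*$ of the imaginary arm. By (ii), each of the points $-\alpha$ and $\mathrm i\beta$ is within $d_*$ of an eigenvalue or of $0$. It remains to observe that the map (1.1) has Lipschitz constant $(1-\alpha-d_*)^{-2}$ on the half-plane $\mathrm{Re}\,\lambda\ge-\alpha-d_*$. ∎

The method of [1] uses an ellipse centred at $0$ with semi-axes $a$ and $b$, and in its tests $b<a<1$. The foci are then the real points $\pm c$, where $c^2=a^2-b^2$. The asymptotic factor at a non-real eigenvalue $\mu$ is
$$q(\mu,c)=\lim_{j\to\infty}|T_j(\mu/c)/T_j(1/c)|^{1/j},$$
where $T_j$ is the Chebyshev polynomial. At the tip of the imaginary arm, every such ellipse does worse than no acceleration.

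PROPOSITION 5.2. *Let $\beta>0$, $\mu=\mathrm i\beta/(1+\mathrm i\beta)$ and $0<c<1$. Then $q(\mu,c)>\sigma_I$. Moreover, $q(\mu,c)>1$ if and only if $c^2(1+\sigma_I^2)>1$.*

*Proof.* Write $s=\sigma_I$, so that $\mu=s(s+\mathrm i\sqrt{1-s^2})$, and put $x=(1-\sqrt{1-c^2})/2$. The level curves of $q(\cdot,c)$ are nested ellipses with semi-axes $(1-x)q\pm x/q$.

If $q(\mu,c)\le s$, the numbers $z_\pm=1-x\pm x/s^2$ are positive and
$$s^2z_+^{-2}+(1-s^2)z_-^{-2}\le1.$$
However, $s^2z_++(1-s^2)z_-=1-x(1-s^2)/s^2<1$. This contradicts Jensen's inequality.

The level $q=1$ has semi-axes $1$ and $\sqrt{1-c^2}$. The point $\mu$ is outside it exactly when $s^4+s^2(1-s^2)/(1-c^2)>1$, which is the stated condition. ∎

With $a=\sigma_I$ and $b=0.01a$, divergence thus occurs as soon as $\sigma_I\ge0.79$. Polynomials adapted to the cross do not have this defect.

PROPOSITION 5.3. *Let $\alpha<1$ and $\alpha+\beta>0$. Among polynomials $P$ of degree at most $j$ with $P(1)=1$,*
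$$\lim_{j\to\infty}\ \min_P\ \max_{\lambda\in\mathcal C}\Big|P\Big(\frac\lambda{1+\lambda}\Big)\Big|^{1/j}=\frac{\sqrt{\alpha^2+\beta^2}}{\sqrt{1-\alpha^2}+\sqrt{1+\beta^2}}<1. \tag{5.1}$$

*Proof.* Let $\mathcal G$ be the Green function, with pole at infinity, of the complement of the image of $\mathcal C$ under (1.1). It is classical that the limit equals $e^{-\mathcal G(1)}$ [6]. The map (1.1) sends $\infty$ to $1$ and $-1$ to $\infty$. By conformal invariance and symmetry, $\mathcal G(1)$ is the value at $-1$ of the Green function of the complement of $\mathcal C$ with pole at infinity. That function is half the Green function of $[-\beta^2,\alpha^2]$, evaluated at $\lambda^2$. At $\lambda=-1$ it equals
$$\log\frac{\sqrt{1-\alpha^2}+\sqrt{1+\beta^2}}{\sqrt{\alpha^2+\beta^2}}.\qquad∎$$

**6. A sparse model problem.** Let $\mathcal L$ be the seven-point Laplacian, with diagonal entries $6$, on the periodic $m\times m\times m$ grid. Thus $n=m^3$. Fix a non-integer $\omega>0$ and consider the Helmholtz matrix
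$$A=\mathcal L-(2\pi/m)^2\omega I.$$
It is indefinite for large $m$, with $\kappa$ of order $m^2$. Let $\omega_-<\omega<\omega_+$ be the nearest values of $|\mathbf k|^2$, $\mathbf k\in\mathbb Z^3$. We allow errors of size $u=O(\kappa^{-1/2})$, for which $u\kappa$ may tend to infinity.

THEOREM 6.1. *Let the errors satisfy (2.1), with $N$ polynomially bounded in $m$, $\|S\|_\infty\le u^2$ and $u=O(1/m)$. The limits below are in probability as $m\to\infty$.*

(a) *For large $m$, $\Sigma$ is positive semidefinite. Conclusions* (i)–(iii) *of Theorem 2.2 hold with probability at least $1-1/m$, and $w$ and the largest diameter of a component of $\mathcal D$ tend to zero.*

(b) *Let $F$ be diagonal, with independent equiprobable entries $\pm u$, where $u^2B_{11}=(2\pi\theta/m)^2$ and $\theta>0$ is fixed. Then the spectrum of $BF$, with $0$ adjoined, converges in the Hausdorff metric to*
$$\{0\}\cup\Big\{\pm\theta\big/\sqrt{|\mathbf k|^2-\omega}\ :\ \mathbf k\in\mathbb Z^3\Big\},$$
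*and $\alpha\to\theta/\sqrt{\omega_+-\omega}$, $\beta\to\theta/\sqrt{\omega-\omega_-}$.*

*Proof.* The eigenvalues of $A$ are
$$a_{\mathbf k}=4\sum_{l=1}^3\sin^2(\pi k_l/m)-(2\pi/m)^2\omega,\qquad-m/2<k_l\le m/2.$$
For fixed $\mathbf k$, we have $(m/2\pi)^2a_{\mathbf k}\to|\mathbf k|^2-\omega$. Also $4\sin^2(\pi k_l/m)\ge16k_l^2/m^2$. Hence $|a_{\mathbf k}|\ge c_\omega(1+|\mathbf k|^2)/m^2$ for large $m$, with $c_\omega>0$, and the number of negative eigenvalues is bounded. By translation invariance,
$$h_j=n^{-1}\sum a_{\mathbf k}^{-2}=O(m),\qquad p_j=n^{-1}\sum|a_{\mathbf k}|^{-1}=O(1).$$

Let $\Pi$ be the spectral projector for the negative eigenvalues. Its entries are $O(m^{-3})$, and $B\succeq I/12-O(m^2)\Pi$. For large $m$, every principal submatrix of $B$ of order at most two is therefore at least $I/13$. It follows that
$$\Sigma\succeq\tfrac1{13}\sum_kF_k^2\succeq0. \tag{6.1}$$

With $\delta=1/m$, we have $\varepsilon=O(m^{-1/2}\log^{3/2}m)$. By (3.1), $\Gamma=O(u^2)$ and $\rho=O(1)$. Thus $w\to0$. Furthermore,
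$$\sum\psi_j^2\le\|\Sigma\|^2\|B\|_F^2=O(1),$$
so only $O(x^{-4})$ centres have modulus greater than $x$. Every component of $\mathcal D$ then has diameter at most $2(x+w)+O(wx^{-4})$. Taking $x=w^{1/5}$ proves (a).

In (b), $B_{11}\ge1/13$, so $u=O(1/m)$. Here $\Sigma=u^2B_{11}I$, and the $\psi_j$ are the numbers $(2\pi\theta/m)^2/a_{\mathbf k}$. They converge for each fixed $\mathbf k$ and are uniformly small for large $|\mathbf k|$. Now apply (a). ∎

The errors in (b) arise from stochastic rounding of a diagonal whose entries lie midway between two floating-point numbers, with the remaining operations exact. For fixed $\omega$ and sufficiently small $\theta$, Corollary 5.1 gives the following alternative, with probability tending to one. The dominant eigenvalue of $M^{-1}F$ is real if $\omega$ is in the upper half of $(\omega_-,\omega_+)$. It is non-real if $\omega$ is in the lower half.

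For example, take $\omega=0.01$ and $\theta=0.2$, so that in the limit $\alpha\approx0.201$ and $\beta=2$.

- We have $\sigma(A^{-1}F)\to2$, so no condition of the form $\|A^{-1}F\|<1$ holds in any operator norm.
- Iterative refinement nevertheless converges, with a factor tending to $2/\sqrt5\approx0.894$.
- Chebyshev acceleration with $a=\sigma(M^{-1}F)$ and $b=0.01a$ diverges for generic right-hand sides, by Proposition 5.2 and the continuity of $q$.
- The factor (5.1) for the limiting cross is about $0.625$.

REMARK 4. *The alternative does not depend on the errors being diagonal. In the setting of* (a), *suppose that $\sum F_k^2\succeq c_0u^2I$ for a fixed $c_0>0$. Any fixed set of modes contributes $O(1/m)$ to $p_j$, so $\limsup p_j$ is bounded independently of $\omega$. By (3.1), (6.1) and Ostrowski's theorem, $\alpha^2$ and $\beta^2$ are comparable, for large $m$, to*
$$\frac{(um)^2}{\omega_+-\omega}\qquad\text{and}\qquad\frac{(um)^2}{\omega-\omega_-},$$
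*with constants that depend only on $c_0$. The real arm is thus the longer one just below a resonance, and the imaginary arm just above it.*

**7. Conclusions.** For bounded, unbiased symmetric errors with semidefinite self-energy, the spectrum of $A^{-1}F$ lies within $w$ of a cross determined by $A^{-1}\Sigma$. This justifies the observation of Arioli and Scott in one respect: if $w<1/2$, any eigenvalue that makes refinement diverge is exactly real. It also shows that the exceptions are not confined to small artificial matrices. In the Helmholtz example with small $\theta$ they occupy the lower half of each gap between resonances, and ellipses with real foci then slow the iteration down.

The results have limits. The constants are large, so the bounds are of asymptotic rather than direct numerical use. They do not resolve eigenvalues of modulus below $w$. If a single nearly singular mode dominates $A^{-1}$, this disc can contain the whole spectrum, and we do not claim that our bounds explain the particular tests in [1]. Assumption (2.1) is exact for Algorithm 2.1 under the stated a priori bounds, but it is only a model for rounding to nearest. When $\Sigma$ is indefinite, Theorem 2.1 and Lemma 4.1 still give an enclosure, but it need not be a cross.
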